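# Deep learning in high dimension: a short proof of the expression rates for $(\boldsymbol b,\varepsilon)$-holomorphic maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Schwab and Zech on the approximation of $(\boldsymbol b,\varepsilon)$-holomorphic maps $u:[-1,1]^{\mathbb N}\to\mathbb R$ by deep neural networks (DNNs). For $\boldsymbol b\in\ell^p$ with $0<p<1$, it asserts that ReLU networks of size $O(n\log n\log\log n)$ and depth $O(\log n\log\log n)$ attain the uniform error $O(n^{1-1/p})$. Our argument does not use the $\ell^p$-summability of the Taylor coefficients. We damp these coefficients so that the error becomes an average of values of $u$ in a single polydisc, times a small factor. One recursion then emulates all required monomials together. The proof also covers smooth activation functions, with a smaller size bound. For diffusion equations under a weighted ellipticity condition, it raises the expression rate of Schwab and Zech by $1/2$.

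**Key words:** Generalized polynomial chaos, Deep networks, Riesz means, Uncertainty quantification

**Subject Classification:** 41A25, 41A63, 68T07

## 1 Introduction

Quantities of interest of parametric PDEs often depend holomorphically on infinitely many parameters. Schwab and Zech [18, Thms. 3.9 and 3.10] showed that DNNs approximate such functions at an algebraic rate which does not depend on the number of active parameters. The purpose of this note is to prove both theorems in full, from textbook facts about power series and one Fourier integral.

### 1.1 Earlier results on expression rates

The proof in [18] has an analytic part and a network part. The analytic part bounds the tail of the Taylor series by the sum of the moduli of its coefficients. It starts from the estimate [18, (2.12)], imported from [6, 7, 8], which is obtained by separating the variables into two groups and choosing a different polydisc for each multiindex. A summability theorem for sequences with multinomial factors [7, Thm. 7.2] is then applied. Hölder's inequality and a rearrangement of modified weights produce index sets of logarithmic degree.

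The network part builds a separate tree of Yarotsky's approximate multiplications [19] for each monomial. This requires control of the growth of intermediate values, and an accuracy adapted to each Taylor coefficient.

The later treatments known to us also rest on summability of expansion coefficients; see [10] and the survey [1]. For affine-parametric diffusion equations, [3] works with a single sequence of radii and obtains weighted $\ell^2$ bounds, which lose $1/2$ in the rate on passing to the uniform norm. For the related problem of Kolmogorov widths, Li and Zhang [14] recently obtained nearly optimal rates by summing over blocks of terms.

### 1.2 Scope of the present results

We replace the summability argument by an exact formula for the error. For one polyradius $\boldsymbol\rho$ and a threshold $T>0$, it reads

$$
u(\boldsymbol y)-\sum_{\boldsymbol\rho^{\boldsymbol\nu}<T}\Big(1-\frac{\boldsymbol\rho^{2\boldsymbol\nu}}{T^2}\Big)t_{\boldsymbol\nu}\boldsymbol y^{\boldsymbol\nu}
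=\int_{\mathbb R}T^{-1-\mathrm i\tau}\,u\big((\rho_j^{1+\mathrm i\tau}y_j)_{j\in\mathbb N}\big)\,\frac{\mathrm d\tau}{\pi(1+\tau^2)} .
\tag{1.1}
$$

Here $t_{\boldsymbol\nu}$ are the Taylor coefficients of $u$, and $\boldsymbol y\in(-1,1)^{\mathbb N}$ is finitely supported. The right-hand side has modulus at most $\sup|u|/T$, and a product of geometric series bounds the number of terms on the left. This gives the rate.

In the network part, we use a multiplication network that maps $[-1,1]^2$ into $[-1,1]$, and we share intermediate results among the monomials. No growth estimate is then needed, and one accuracy serves for all multiplications.

The ingredients have predecessors. In one variable, the damping factors in (1.1) are those of Babenko's method [2]; see also the survey [11]. For Dirichlet series they define typical means in the sense of M. Riesz [12], which are studied on infinite-dimensional tori in [9]. Formula (1.1) is a vertical convolution formula of the kind due to Saksman [4, Sec. 3]. The exponent in our choice of $\boldsymbol\rho$ occurs in the proof of [18, Thm. 2.7]. Index sets defined by a threshold on weights are standard [3, Rmk. 3.2], and we count them by Rankin's trick.

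Our multiplication networks are variants of those in [19] and [15]. A range-preserving version on $[0,1]^2$ appears in [17], and successive doubling of the degree is used for univariate powers in [16]. Our contribution is the observation that (1.1) gives the dimension-independent rate directly, together with the resulting short proof. We are not aware of an earlier use of (1.1) for this purpose.

### 1.3 Notation

The set $U=[-1,1]^{\mathbb N}$ carries the product topology. Let $\mathcal F$ be the set of finitely supported $\boldsymbol\nu\in\mathbb N_0^{\mathbb N}$, with unit multiindices $\mathbf e_j$. We regard $\mathbb N_0^d$ as a subset of $\mathcal F$, and write $|\boldsymbol\nu|_1=\sum_j\nu_j$ and $\boldsymbol y^{\boldsymbol\nu}=\prod_jy_j^{\nu_j}$. A set $\Lambda\subset\mathcal F$ is *downward closed* if, along with $\boldsymbol\nu$, it contains every $\boldsymbol\mu\in\mathcal F$ with $\mu_j\le\nu_j$ for all $j$. We put $B_r=\{z\in\mathbb C:|z|<r\}$ and $B_{\boldsymbol\rho}=\prod_jB_{\rho_j}$.

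Constants $C$ do not depend on $n$. For $n\le2$ we read $\log\log(n)$ as $0$.

### 1.4 Outline

Sec. 2 proves (1.1) and the polynomial approximation rate. Sec. 3 constructs the networks and proves the main results, Thms. 3.5 and 3.6. Sec. 4 contains an application, and Sec. 5 some closing comments.

## 2 Generalized polynomial chaos approximation

### 2.1 $(\boldsymbol b,\varepsilon)$-holomorphy

We use the real-valued case of [18, Def. 2.1].

**Definition 2.1.** *Let $\varepsilon>0$, $p\in(0,1)$, and let $\boldsymbol b\in\ell^p(\mathbb N)$ be positive and nonincreasing. Call $\boldsymbol\rho\in[1,\infty)^{\mathbb N}$ admissible if $\sum_jb_j(\rho_j-1)\le\varepsilon$. A continuous map $u:U\to\mathbb R$ is $(\boldsymbol b,\varepsilon)$-holomorphic if there is $C_u<\infty$ such that, for every admissible $\boldsymbol\rho$, the map $u$ has an extension to $B_{\boldsymbol\rho}$ which is holomorphic in each variable and bounded in modulus by $C_u$.*

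Only the following consequence will be needed.

**Assumption 2.2.** *The map $u:U\to\mathbb R$ is continuous. There are $q\in(0,\infty)$ and radii $1<\rho_1\le\rho_2\le\dots$ with $\sum_j\rho_j^{-q}<\infty$ such that $u$ has an extension to $B_{\boldsymbol\rho}$, again denoted by $u$, which is holomorphic in each variable and bounded in modulus by $C_u$.*

**Lemma 2.3.** *A $(\boldsymbol b,\varepsilon)$-holomorphic map satisfies Assumption 2.2 with $1/q=1/p-1$.*

*Proof.* Set $\kappa=\varepsilon/\sum_jb_j^p$ and $\rho_j=1+\kappa b_j^{p-1}$. These radii exceed $1$ and are nondecreasing. They are admissible because $\sum_jb_j(\rho_j-1)=\varepsilon$. Since $q(1-p)=p$, we have $\rho_j^{-q}\le\kappa^{-q}b_j^p$, which is summable. □

We recall the classical facts to be used. A separately holomorphic function on a finite-dimensional open polydisc is holomorphic. It equals its absolutely convergent Taylor series throughout the polydisc, and its coefficients obey Cauchy's inequalities [13, Sec. 2.2]. Under Assumption 2.2 we therefore have, for every $d\in\mathbb N$ and all $z_j\in B_{\rho_j}$,

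$$
u(z_1,\dots,z_d,0,0,\dots)=\sum_{\boldsymbol\nu\in\mathbb N_0^d}t_{\boldsymbol\nu}\boldsymbol z^{\boldsymbol\nu}\quad\text{absolutely},\qquad |t_{\boldsymbol\nu}|\le C_u .
\tag{2.1}
$$

The coefficients $t_{\boldsymbol\nu}=\partial^{\boldsymbol\nu}u(\boldsymbol 0)/\boldsymbol\nu!$ do not depend on $d$. They are real because $u$ is real on $U$.

The probability density $1/(\pi(1+\tau^2))$ has characteristic function $x\mapsto e^{-|x|}$. Taking $x=\log r$ gives

$$
\int_{\mathbb R}r^{1+\mathrm i\tau}\,\frac{\mathrm d\tau}{\pi(1+\tau^2)}=r\,e^{-|\log r|}=\min\{r^2,1\},\qquad r>0 .
\tag{2.2}
$$

### 2.2 Damped Taylor polynomials

**Theorem 2.4.** *Let Assumption 2.2 hold, so that $Z:=\prod_j(1-\rho_j^{-q})^{-1}$ is finite. For $n\in\mathbb N$ put*

$$
T=(n/Z)^{1/q},\qquad
\Lambda_n=\{\boldsymbol\nu\in\mathcal F:\boldsymbol\rho^{\boldsymbol\nu}<T\},\qquad
c_{\boldsymbol\nu}=\big(1-(\boldsymbol\rho^{\boldsymbol\nu}/T)^2\big)\,t_{\boldsymbol\nu}.
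$$

*(i) The set $\Lambda_n$ is downward closed and $|\Lambda_n|\le n$. Every $\boldsymbol\nu\in\Lambda_n$ lies in $\mathbb N_0^n$ and satisfies $|\boldsymbol\nu|_1\le\log(n)/(q\log\rho_1)$ and $|c_{\boldsymbol\nu}|\le C_u$.*

*(ii) We have*

$$
\sup_{\boldsymbol y\in U}\Big|u(\boldsymbol y)-\sum_{\boldsymbol\nu\in\Lambda_n}c_{\boldsymbol\nu}\boldsymbol y^{\boldsymbol\nu}\Big|\le\frac{C_u}{T}=C_uZ^{1/q}\,n^{-1/q}.
$$

*Proof.* Step 1: We prove (i). Downward closedness follows from $\rho_j>1$. Multiplying geometric series gives

$$
|\Lambda_n|\le\sum_{\boldsymbol\nu\in\mathcal F}(T/\boldsymbol\rho^{\boldsymbol\nu})^q=T^qZ=n .
$$

Let $\boldsymbol\nu\in\Lambda_n$. If $\nu_j\ne0$, then $\rho_1\le\dots\le\rho_j<T$, so $\mathbf e_1,\dots,\mathbf e_j\in\Lambda_n$ and $j\le n$. The degree bound follows from $\rho_1^{|\boldsymbol\nu|_1}\le\boldsymbol\rho^{\boldsymbol\nu}<T\le n^{1/q}$. The bound on $c_{\boldsymbol\nu}$ follows from (2.1).

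Step 2: We prove (ii). The points $\boldsymbol y=(y_1,\dots,y_d,0,\dots)$ with $d\ge n$ and all $|y_j|<1$ are dense in $U$. By continuity it suffices to treat such a point.

For $\tau\in\mathbb R$, the point $\boldsymbol z(\tau)=(\rho_j^{1+\mathrm i\tau}y_j)_{j\in\mathbb N}$ lies in $B_{\boldsymbol\rho}$, and (2.1) gives

$$
T^{-1-\mathrm i\tau}u(\boldsymbol z(\tau))=\sum_{\boldsymbol\nu\in\mathbb N_0^d}(\boldsymbol\rho^{\boldsymbol\nu}/T)^{1+\mathrm i\tau}\,t_{\boldsymbol\nu}\boldsymbol y^{\boldsymbol\nu}.
$$

The moduli of the terms are summable and do not depend on $\tau$. We may therefore integrate term by term. By (2.2),

$$
\int_{\mathbb R}T^{-1-\mathrm i\tau}u(\boldsymbol z(\tau))\,\frac{\mathrm d\tau}{\pi(1+\tau^2)}
=\sum_{\boldsymbol\nu\in\mathbb N_0^d}\min\{(\boldsymbol\rho^{\boldsymbol\nu}/T)^2,1\}\,t_{\boldsymbol\nu}\boldsymbol y^{\boldsymbol\nu}
=u(\boldsymbol y)-\sum_{\boldsymbol\nu\in\Lambda_n}c_{\boldsymbol\nu}\boldsymbol y^{\boldsymbol\nu}.
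$$

This is (1.1). The left-hand side is an average of numbers of modulus at most $C_u/T$. □

## 3 Deep neural network approximations

### 3.1 DNN architecture

We keep the network model of [18, Sec. 3.1]. A network with activation function $\sigma$ has the form

$$
f=A_{L+1}\circ\sigma\circ A_L\circ\dots\circ\sigma\circ A_1 ,
$$

where the maps $A_\ell:\mathbb R^{N_{\ell-1}}\to\mathbb R^{N_\ell}$ are affine, $N_{L+1}=1$, and $\sigma$ acts componentwise. In particular, only consecutive layers are connected. The *depth* is $L$ and the *width* is $\max_{1\le\ell\le L}N_\ell$. The *size* is $N_0+\dots+N_L$ plus the number of nonzero weights, that is, of nonzero entries in the matrices of the $A_\ell$. A ReLU network has $\sigma(x)=\max\{0,x\}$.

**Definition 3.1.** *A $\delta$-multiplier is a network $\tilde\times$ with two inputs such that*

$$
|\tilde\times(\xi,\eta)|\le1\quad\text{and}\quad|\tilde\times(\xi,\eta)-\xi\eta|\le\delta\qquad\text{for all }\xi,\eta\in[-1,1].
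$$

### 3.2 Multiplication with ReLU DNNs

The next construction is a form of the sawtooth construction in [19].

**Proposition 3.2.** *For every $m\in\mathbb N$ there is a ReLU $4^{-m}$-multiplier of width $6$ and depth $m$.*

*Proof.* For $x\in[-1,1]$ set $x_0=x$, $h_0=0$ and

$$
x_{k+1}=2|x_k|-1,\qquad h_{k+1}=h_k+4^{-k}(1-|x_k|).
$$

Then $|x_k|\le1$ and $h_k\ge0$ for all $k$. Since $|x_k|=\sigma(x_k)+\sigma(-x_k)$ and $h_k=\sigma(h_k)$, each step takes one hidden layer of three units. Thus $x\mapsto h_m(x)$ is a network of width $3$ and depth $m$.

Iterating the identity $1-x_k^2=(1-|x_k|)+\tfrac14(1-x_{k+1}^2)$ yields

$$
1-x^2-h_m(x)=4^{-m}(1-x_m^2)\in[0,4^{-m}].
\tag{3.1}
$$

In particular $h_m(x)\in[0,1]$, so that

$$
\tilde\times(\xi,\eta):=h_m\Big(\frac{\xi-\eta}2\Big)-h_m\Big(\frac{\xi+\eta}2\Big)\in[-1,1].
$$

By (3.1) and $\xi\eta=(\frac{\xi+\eta}2)^2-(\frac{\xi-\eta}2)^2$, the error $\tilde\times(\xi,\eta)-\xi\eta$ is a difference of two numbers in $[0,4^{-m}]$. □

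### 3.3 Smoother activation functions

As in [15], a second difference of the activation function approximates a product. This subsection is needed only for Thm. 3.6.

**Proposition 3.3.** *Let $\sigma\in C^2(\mathbb R)$ not be affine. For every $\delta>0$ there is a $\delta$-multiplier with activation $\sigma$, of width $4$ and depth $1$.*

*Proof.* Choose $x_*$ with $\sigma''(x_*)\ne0$. By Taylor's formula,

$$
g_\lambda(\xi,\eta)=\frac{\sigma(x_*+\lambda\xi+\lambda\eta)-\sigma(x_*+\lambda\xi)-\sigma(x_*+\lambda\eta)+\sigma(x_*)}{\lambda^2\sigma''(x_*)}
$$

tends to $\xi\eta$ uniformly on $[-1,1]^2$ as $\lambda\to0$. Fix $\lambda$ so that the error is at most $\delta/2$. Then $\tilde\times=g_\lambda/(1+\delta/2)$ has modulus at most $1$ on $[-1,1]^2$, and differs there from $g_\lambda$ by at most $\delta/2$. □

### 3.4 DNN approximation of $(\boldsymbol b,\varepsilon)$-holomorphic maps

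We compute all monomials together, doubling the available degree at each stage.

**Lemma 3.4.** *Let $n,K\in\mathbb N$. Let $\emptyset\ne\Lambda\subset\mathbb N_0^n$ be downward closed, with $|\Lambda|\le n$ and $|\boldsymbol\nu|_1\le2^K$ for all $\boldsymbol\nu\in\Lambda$. Let $\tilde\times$ be a $\delta$-multiplier of width $W$ and depth $m\ge1$. For any real coefficients $c_{\boldsymbol\nu}$ there is a network $f$ with the same activation function and $n$ inputs, of depth $Km$ and size at most $5W^2nKm$, such that*

$$
\sup_{\boldsymbol y\in[-1,1]^n}\Big|f(\boldsymbol y)-\sum_{\boldsymbol\nu\in\Lambda}c_{\boldsymbol\nu}\boldsymbol y^{\boldsymbol\nu}\Big|\le2^K\delta\sum_{\boldsymbol\nu\in\Lambda}|c_{\boldsymbol\nu}| .
$$

*Proof.* Step 1: Construction and error. Let $\Lambda^k=\{\boldsymbol\nu\in\Lambda:|\boldsymbol\nu|_1\le2^k\}$. For $\boldsymbol\nu\in\Lambda^0$ put $f^0_{\boldsymbol\nu}=\boldsymbol y^{\boldsymbol\nu}$, which is an input or the constant $1$.

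For $k=1,\dots,K$, split each $\boldsymbol\nu\in\Lambda^k$ as $\boldsymbol\mu+\boldsymbol\mu'$ with $|\boldsymbol\mu|_1,|\boldsymbol\mu'|_1\le2^{k-1}$, allowing zero parts. Both parts lie in $\Lambda^{k-1}$ by downward closedness. Define

$$
f^k_{\boldsymbol\nu}=\tilde\times\big(f^{k-1}_{\boldsymbol\mu},f^{k-1}_{\boldsymbol\mu'}\big),\qquad f=\sum_{\boldsymbol\nu\in\Lambda}c_{\boldsymbol\nu}f^K_{\boldsymbol\nu}.
$$

On $[-1,1]^n$, all $f^k_{\boldsymbol\nu}$ and all monomials take values in $[-1,1]$. Hence

$$
|f^k_{\boldsymbol\nu}-\boldsymbol y^{\boldsymbol\nu}|\le\delta+|f^{k-1}_{\boldsymbol\mu}-\boldsymbol y^{\boldsymbol\mu}|+|f^{k-1}_{\boldsymbol\mu'}-\boldsymbol y^{\boldsymbol\mu'}| .
$$

By induction $|f^k_{\boldsymbol\nu}-\boldsymbol y^{\boldsymbol\nu}|\le(2^k-1)\delta$, which gives the error bound.

Step 2: Size and depth. Each stage consists of at most $n$ parallel copies of $\tilde\times$. The output of a copy is an affine function of at most $W$ units, and we substitute it into the affine map that follows. This gives $Km$ hidden layers with at most $Wn$ units each. Every hidden unit has at most $2W$ nonzero incoming weights, all from the preceding layer. Adding the inputs and the output weights, we find

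$$
\operatorname{size}(f)\le(2W+1)WnKm+n+Wn\le5W^2nKm.\qquad\square
$$

The first assertion of the next theorem is [18, Thm. 3.9].

**Theorem 3.5.** *Let $u:U\to\mathbb R$ be $(\boldsymbol b,\varepsilon)$-holomorphic, where $\boldsymbol b\in\ell^p(\mathbb N)$ and $0<p<1$. There are a constant $C$ and ReLU networks $\tilde u_n$ with $n$ inputs, $n\in\mathbb N$, such that*

$$
\operatorname{size}(\tilde u_n)\le C(1+n\log(n)\log\log(n)),\qquad
\operatorname{depth}(\tilde u_n)\le C(1+\log(n)\log\log(n)),
$$

$$
\sup_{\boldsymbol y\in U}|u(\boldsymbol y)-\tilde u_n(y_1,\dots,y_n)|\le Cn^{1-1/p}.
\tag{3.2}
$$

*More generally, under Assumption 2.2 the same holds with $Cn^{-1/q}$ on the right of (3.2).*

*Proof.* By Lemma 2.3 it suffices to prove the last assertion. Take $\Lambda_n$ and $c_{\boldsymbol\nu}$ from Thm. 2.4. The zero network suffices if $n\le2$, since $|u|\le C_u$. It also suffices if $\Lambda_n=\emptyset$, by Thm. 2.4 (ii). Otherwise set

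$$
K=\Big\lceil\log_2\Big(2+\frac{\log n}{q\log\rho_1}\Big)\Big\rceil\le C\log\log(n),\qquad\delta=2^{-K}n^{-1-1/q}.
$$

Prop. 3.2 provides a $\delta$-multiplier of width $6$ and depth $m=\lceil\log_4(1/\delta)\rceil\le C\log(n)$. By Thm. 2.4 (i), Lemma 3.4 applies to $\Lambda_n$. It gives a network $\tilde u_n$ of depth $Km$ and size at most $180\,nKm$, as required. By Thm. 2.4 (ii), its uniform distance from $u$ is at most

$$
C_uZ^{1/q}n^{-1/q}+2^K\delta\,nC_u=C_u(Z^{1/q}+1)\,n^{-1/q}.\qquad\square
$$

The following result contains [18, Thm. 3.10], which assumes $\sigma\in C^3(\mathbb R)$ and has the size bound $C(1+n\log(n))$.

**Theorem 3.6.** *Let $\sigma\in C^2(\mathbb R)$ not be affine. Then Thm. 3.5 holds for networks with activation $\sigma$, with the bounds*

$$
\operatorname{size}(\tilde u_n)\le C(1+n\log\log(n)),\qquad\operatorname{depth}(\tilde u_n)\le C(1+\log\log(n)).
$$

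*Proof.* In the preceding proof, use the multiplier of Prop. 3.3, for which $W=4$ and $m=1$. □

## 4 Example: response surfaces of parametric PDEs

Assumption 2.2 can sometimes be checked directly. Let $D$ be a bounded Lipschitz domain, let $V=H_0^1(D)$ with norm $\|\nabla\cdot\|_{L^2(D)}$, and let $F,G\in V'$. Let $\bar a,\psi_j\in L^\infty(D)$ be real-valued, with $a_0:=\operatorname{ess\,inf}\bar a>0$. For $\boldsymbol y\in U$ we seek $w(\boldsymbol y)\in V$ such that

$$
-\operatorname{div}(a(\boldsymbol y)\nabla w(\boldsymbol y))=F,\qquad a(\boldsymbol y)=\bar a+\sum_jy_j\psi_j .
$$

**Corollary 4.1.** *Suppose that $1<\rho_1\le\rho_2\le\dots$, that $\sum_j\rho_j^{-q}<\infty$ for some $q\in(0,\infty)$, and that $\sum_j\rho_j|\psi_j|\le\theta\bar a$ almost everywhere for some $\theta<1$. Then there are ReLU networks $\tilde g_n$ obeying the size and depth bounds of Thm. 3.5, with*

$$
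\sup_{\boldsymbol y\in U}|G(w(\boldsymbol y))-\tilde g_n(y_1,\dots,y_n)|\le Cn^{-1/q}.
$$

*Proof.* For $\boldsymbol z\in B_{\boldsymbol\rho}$ we have $|a(\boldsymbol z)|\le2\bar a$ and $\operatorname{Re}a(\boldsymbol z)\ge(1-\theta)a_0$ almost everywhere. By the complex Lax–Milgram lemma, the operator $A(\boldsymbol z)=-\operatorname{div}(a(\boldsymbol z)\nabla\,\cdot\,)$ between the complexifications of $V$ and $V'$ has an inverse of norm at most $1/((1-\theta)a_0)$.

The operator $A(\boldsymbol z)$ is affine in each $z_j$, and inversion is holomorphic. Hence $u(\boldsymbol z)=G(A(\boldsymbol z)^{-1}F)$ is bounded and separately holomorphic. On $U$ we have

$$
\Big\|\sum_{j>d}y_j\psi_j\Big\|_{L^\infty(D)}\le\frac{\|\bar a\|_{L^\infty(D)}}{\rho_{d+1}}\longrightarrow0\qquad(d\to\infty).
$$

Thus $a:U\to L^\infty(D)$ is continuous, and so is $u$ on $U$. Assumption 2.2 holds, and Thm. 3.5 applies. □

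Under the same hypotheses, [18, Cor. 4.3] gives the error $O(n^{-1/q+1/2})$ for $q<2$. The exponent $1/q$ obtained here in the uniform norm is the one that [3] obtains for Legendre approximation in the mean-square norm.

## 5 Conclusions and further directions

The expression rates of [18, Thms. 3.9 and 3.10] follow from boundedness on one polydisc, the identity (1.1), and one recursion for the monomials. The construction is explicit. Its hidden layers depend only on $\boldsymbol\rho$, $q$, $n$ and the activation function, and its output layer depends linearly on $u$.

The argument bypasses the $\ell^p$-summability of the Taylor coefficients and does not reprove it. We have also not revisited the spatial discretization in [18, Sec. 4.2]. Finally, the proof of (1.1) uses the invariance of $B_{\boldsymbol\rho}$ under rotation of each coordinate. Some later works, such as [1], define $(\boldsymbol b,\varepsilon)$-holomorphy through Bernstein polyellipses in place of the polydiscs of [18]. It would be useful to have an equally short argument in that setting, and for the more general holomorphy domains treated in [5].

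## References

[1] B. Adcock, S. Brugiapaglia, N. Dexter, and S. Moraga. Learning smooth functions in high dimensions: from sparse polynomials to deep neural networks, 2024. arXiv:2404.03761.

[2] K. I. Babenko. Best approximations to a class of analytic functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 22(5):631–640, 1958.

[3] M. Bachmayr, A. Cohen, and G. Migliorati. Sparse polynomial approximation of parametric elliptic PDEs. Part I: Affine coefficients. *ESAIM Math. Model. Numer. Anal.*, 51(1):321–339, 2017. Numbering as in arXiv:1509.07045.

[4] F. Bayart, H. Queffélec, and K. Seip. Approximation numbers of composition operators on $H^p$ spaces of Dirichlet series, 2014. arXiv:1406.0445.

[5] A. Cohen and R. DeVore. Approximation of high-dimensional parametric PDEs. *Acta Numer.*, 24:1–159, 2015.

[6] A. Chkifa, A. Cohen, and C. Schwab. Breaking the curse of dimensionality in sparse polynomial approximation of parametric PDEs. *J. Math. Pures Appl.*, 103(2):400–428, 2015.

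[7] A. Cohen, R. DeVore, and C. Schwab. Convergence rates of best $N$-term Galerkin approximations for a class of elliptic sPDEs. *Found. Comput. Math.*, 10(6):615–646, 2010.

[8] A. Cohen, R. DeVore, and C. Schwab. Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDE's. *Anal. Appl.*, 9(1):11–47, 2011.

[9] A. Defant and I. Schoolmann. Riesz means in Hardy spaces on Dirichlet groups, 2019. arXiv:1908.06458.

[10] T. De Ryck, S. Lanthaler, and S. Mishra. On the approximation of functions by tanh neural networks, 2021. arXiv:2104.08938.

[11] Yu. A. Farkov. On the best linear approximation of holomorphic functions. *Fundam. Prikl. Mat.*, 19(5):185–212, 2014.

[12] G. H. Hardy and M. Riesz. *The General Theory of Dirichlet's Series*. Cambridge University Press, 1915.

[13] L. Hörmander. *An Introduction to Complex Analysis in Several Variables*. North-Holland, third edition, 1990.

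[14] Y. Li and G. Zhang. Nearly optimal Kolmogorov widths under holomorphic mappings, 2026. arXiv:2608.05581.

[15] H. W. Lin, M. Tegmark, and D. Rolnick. Why does deep and cheap learning work so well? *J. Stat. Phys.*, 168:1223–1247, 2017.

[16] J. A. A. Opschoor, P. C. Petersen, and C. Schwab. Deep ReLU networks and high-order finite element methods. *Anal. Appl.*, 18(5):715–770, 2020.

[17] J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.*, 48(4):1875–1897, 2020.

[18] C. Schwab and J. Zech. Deep learning in high dimension: neural network expression rates for generalized polynomial chaos expansions in UQ. *Anal. Appl.*, 17(1):19–55, 2019. Numbering as in SAM Research Report 2017-57, ETH Zürich, revision of May 2018.

[19] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Netw.*, 94:103–114, 2017.
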